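# Short recurrences for polynomials of best uniform approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomials of best uniform approximation to $x^{-1}$ on an interval with positive endpoints obey a three-term recurrence. We ask for which functions, and on which finite unions of real intervals, the best approximations obey any linear recurrence with bounded memory and coefficients of bounded degree. We answer this completely for continuous functions when the coefficients do not depend on the step, and for rational functions when they depend on it arbitrarily. In both cases a recurrence exists only if a three-term one does. For $x^{-1}$, the set must be one interval or two intervals symmetric about the origin. On a single interval, we also rule out such recurrences, even with variable coefficients, for the exponential and, if the endpoints are positive, for the logarithm and all non-integer powers.

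## 1. Introduction

Few functions have best uniform polynomial approximations that are known in every degree. The classical example, due to Chebyshev, is $1/(x-a)$ on an interval, see [8, p. 33]. Rivlin [11] extended it to the rational functions $\sum_{j\ge0}\tau^jT_{n+jp}$ on $[-1,1]$. Kraus, Vassilevski and Zikatanov [6] showed that the best approximations to $x^{-1}$ satisfy a three-term recurrence with coefficients independent of the degree, and used it to build smoothers for two-level methods. Privalov [9] treated $x^{-1}$ on two symmetric intervals, and explicit formulas and a recurrence for that case are given in [12].

We study the converse question: when does such a recurrence exist? The question is analogous to the one that Faber and Manteuffel [4] answered for conjugate gradient methods, but we know of no earlier result for best uniform approximation. We allow any fixed number of auxiliary sequences, so our negative results apply to a whole class of algorithms.

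On a finite union of intervals we determine all continuous functions with a stationary recurrence. On $[-1,1]$ they are Rivlin's functions, up to a constant factor and an added polynomial. For rational functions we show that variable coefficients give no further examples. In particular, the sets in [6] and [9] are the only finite unions of intervals that work for $x^{-1}$. On an interval with positive endpoints, $x^{-1}$ is also the only non-polynomial real power with a short recurrence. Recurrences with variable coefficients for a general non-rational function remain open.

Section 2 contains the definitions and derives the three-term recurrence. In Section 3 we prove that, for a rational function, a single linear relation among approximations of high degree forces each of them to have a special form. The classification and its application to $x^{-1}$ follow in Section 4. Powers, the logarithm and the exponential are treated in Section 5, with the required asymptotics in the appendix.

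## 2. Best polynomial approximation and short recurrences

Throughout, $K\subset\mathbb R$ is a union of $\ell$ disjoint compact intervals of positive length. A *gap* is a bounded component of $\mathbb R\setminus K$. The real function $f\in C(K)$ is not a polynomial, $q_m$ is its best uniform approximation of degree at most $m$, and
$$e_m=f-q_m,\qquad E_m=\|e_m\|_K .$$
By the alternation theorem, $q_m$ is unique and is characterized by $e_m$ taking the values $\pm E_m$ alternately at $m+2$ points of $K$. The degree of a meromorphic function on a compact surface is its number of poles. Zeros and poles are counted with multiplicity, and preimages are taken in the Riemann sphere.

**Definition 2.1.** The sequence $(q_m)$ has a *short recurrence* if there are $N$ and $d$ such that, for all large $m$,
$$V_{m+1}=M_mV_m .$$
Here $V_m\in\mathbb R(x)^N$ has first component $q_m$, and the entries of the matrix $M_m$ are real rational functions of degree at most $d$. The recurrence is *stationary* if $M_m$ does not depend on $m$.

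This includes every linear iteration with prescribed coefficients that produces $q_m(A)\boldsymbol b$ from a bounded number of stored vectors and a bounded number of products with $A$ per step. A component equal to $1$ accommodates inhomogeneous terms, so adding a polynomial to $f$ affects neither property. The definition is a weak one: the Chebyshev partial sums $S_m$ of every function satisfy it, with $V_m=(S_m,T_m,T_{m+1})^T$.

**Lemma 2.2.** *Suppose that $(q_m)$ has a short recurrence, and fix $L$. For large $m$, any $N+1$ polynomials in the real span of $q_m,\dots,q_{m+L}$ satisfy a nontrivial homogeneous linear relation whose coefficients are real polynomials of degree bounded independently of $m$.*

*Proof.* Each of them is the product of $V_m$ with a row of $N$ rational functions of bounded degree. Any $N+1$ such rows are dependent over $\mathbb R(x)$. Apply Cramer's rule and clear denominators. ∎

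### 2.1. Saturated degrees and the three-term recurrence

Set $\Omega=\overline{\mathbb C}\setminus K$ and $J(w)=\frac12(w+w^{-1})$. We call a nonconstant holomorphic function $B$ on $\Omega$ *inner* if $B(\bar x)=\overline{B(x)}$ and $|B(x)|\to1$ as $x\to K$. Then $|B|<1$ in $\Omega$. The following correspondence is standard in the theory of extremal functions on several intervals, cf. [1, 7].

**Lemma 2.3.** *The map $B\mapsto J(B)$ is a bijection from the inner functions onto the real rational functions $R$ with $R^{-1}([-1,1])=K$. The zeros of $B$ are the poles of $R$, with the same orders.*

*Proof.* If $B$ is inner, then $\operatorname{Im}J(B)\to0$ at $K$. By reflection, $J(B)$ extends holomorphically across $K$. Hence it is rational and maps $K$ into $[-1,1]$. The other claims hold because $J$ maps the unit disc conformally onto $\overline{\mathbb C}\setminus[-1,1]$. ∎

Until the end of Section 3, $f$ is rational and is normalized by $f(\infty)=0$. Its denominator in lowest terms is $D$, the order of a pole $c$ is $k_c$, and
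$$k=\deg D,\qquad k'=\text{the number of gaps containing an odd number of zeros of }D .$$

**Definition 2.4.** An integer $n\ge1$ is *saturated* if there are $E>0$ and an inner function $B$, with a zero of order $n$ at infinity, such that $q=f-EJ(B)$ is a polynomial.

In this case $\deg q=n$, and the finite zeros of $B$ are those of $D$.

**Lemma 2.5.** *If $n$ is saturated, then $q_m=q$ exactly for $n\le m<n+k+k'$. In particular, $E=E_n$.*

*Proof.* The function $R=J(B)$ has degree $n+k$. It has no critical value in $(-1,1)$, since the preimage of this interval is real. So $R^{-1}((-1,1))$ consists of $n+k$ intervals, each mapped monotonically onto $(-1,1)$, and their closures cover $K$.

Two neighbouring intervals either share an endpoint or are separated by a gap. Since $|R|>1$ in a gap, the values at its ends are opposite exactly when it contains an odd number of poles. The longest alternation therefore has $n+k+k'+1$ points, and the alternation theorem gives the claim. ∎

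We next produce a progression of saturated degrees.

**Lemma 2.6.** *Let $f-EJ(B)$ be a polynomial, where $E>0$ and $B$ is inner with a zero of order $n\ge0$ at infinity. Let $P$ be a real polynomial of degree $p$, and suppose that*
$$K=P^{-1}([-1,1]),\qquad 0<t<1,\qquad D\ \text{ divides }\ Q:=1-2tP+t^2. \tag{2.1}$$
*Then every positive integer $m\equiv n\pmod p$ is saturated. If such an $m$ exceeds $p$, then*
$$e_{m+p}=2tP\,e_m-t^2e_{m-p}. \tag{2.2}$$

*Proof.* Write $P=J(\Theta)$ with $\Theta$ inner. The only zero of $\Theta$ is at infinity and has order $p$. We have $Q=(1-t\Theta)(1-t/\Theta)$, and the first factor does not vanish. Hence $t/\Theta=1+O((x-c)^{k_c})$ at each pole $c$.

Let $m=n+sp\ge1$ with $s\in\mathbb Z$. Then $B\Theta^s$ is inner, and near $c$
$$Et^sJ(B\Theta^s)=\frac{E}{2B}\Big(\frac t\Theta\Big)^s+O(1)=f+O(1).$$
Thus $m$ is saturated, and $e_m=Et^sJ(B\Theta^s)$ by Lemma 2.5. The identity $J(uv)+J(u/v)=2J(u)J(v)$ gives (2.2). ∎

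**Theorem 2.7.** *Suppose that there are at least two saturated degrees, and let $p$ be the least positive difference of two of them. Then (2.1) holds for some $t$ and some $P$ of degree $p$. The saturated degrees are the positive integers in one residue class modulo $p$.*

*Proof.* Let $n$ and $n+p$ be saturated, with inner functions $B$ and $B'$. These have the same finite zeros. Hence $\Theta=B'/B$ is inner, and $P=J(\Theta)$ is a polynomial of degree $p$ with $P^{-1}([-1,1])=K$. Uniqueness of best approximation gives $t=E_{n+p}/E_n<1$.

Since $e_{n+p}-e_n$ is a polynomial, the function
$$\frac{E_{n+p}}{B'}-\frac{E_n}{B}=\frac{E_n}{B}\Big(\frac t\Theta-1\Big)$$
is regular at each pole $c$. Hence $D$ divides $Q$. Lemma 2.6 now applies to every saturated degree, and the minimality of $p$ allows only one residue class. ∎

## 3. Linear relations in the sequence of polynomials

We use the following theorem of Brownawell and Masser [3]; see also Voloch [13].

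**Theorem 3.1.** *Let $y_1,\dots,y_s$ be nonzero meromorphic functions on a compact Riemann surface of genus $\mathfrak g$, with all zeros and poles in a finite set $S$. Suppose that $y_1+\dots+y_s=0$ and that no proper nonempty subsum vanishes. Then*
$$\deg(y_i/y_j)\le\tfrac12(s-1)(s-2)\big(|S|+\max\{0,2\mathfrak g-2\}\big)\quad\text{for all }i,j.$$

This theorem is an established tool for recurrences over function fields, see [5]. It is also classical that an equioscillating polynomial or rational function defines a hyperelliptic curve of small genus, see [1, 2]. We combine these two ideas in the main step of the classification.

**Theorem 3.2.** *For every $r$ and $d$ there is $n_*=n_*(f,K,r,d)$ with the following property. Let $n_1,\dots,n_r\ge n_*$ be distinct, with $\deg q_{n_j}=n_j$. Suppose that*
$$a_1q_{n_1}+\dots+a_rq_{n_r}=b, \tag{3.1}$$
*where $a_j\ne0$ and $b$ are real polynomials of degree at most $d$. Then every $n_j$ is saturated.*

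*Proof.* Otherwise there is a sequence of relations (3.1) with $\min_jn_j\to\infty$ in which $n_1$ is not saturated. Bounds and limits below refer to this sequence, and we pass to subsequences freely.

**Step 1: two of the errors define the same curve.** The polynomial $F_j=D^2(e_{n_j}^2-E_{n_j}^2)$ has degree $2(n_j+k)$ and is nonpositive on $K$. It has a zero of even order at each alternation point interior to $K$, and there are at least $n_j+2-2\ell$ of these. So it has at most $2k+4\ell-4$ distinct zeros of odd order. It is not a square, since it changes sign on $\mathbb R$.

Define an algebraic function $U_j$ by $e_{n_j}=E_{n_j}J(U_j)$. It generates the quadratic field $\mathbb C(x,\sqrt{F_j})$, whose nontrivial automorphism over $\mathbb C(x)$ inverts $U_j$. The Riemann surface $X$ of $\mathbb C(x,U_1,\dots,U_r)$ is a Galois cover of the sphere of degree $\mu\le2^r$ with boundedly many branch points. Hence its genus is bounded. On $X$, the zeros and poles of $U_j$ lie over infinity and the zeros of $D$, and
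$$\deg U_j=\mu(n_j+k)/2\to\infty .$$

With $h=f\sum_j a_j-b$, relation (3.1) becomes
$$\sum_ja_jE_{n_j}U_j+\sum_ja_jE_{n_j}U_j^{-1}-2h=0,$$
where we omit the last term if $h=0$. The zeros and poles of all terms lie in a set of bounded cardinality. Split the sum into minimal vanishing subsums, and apply Theorem 3.1 to the one containing $a_1E_{n_1}U_1$. We find that $W/U_1$ has bounded degree for some $W$ among $1$, $U_1^{-1}$ and $U_j^{\pm1}$, $j\ne1$. The first two choices are impossible. After relabelling and, if necessary, inverting $U_2$,
$$\psi=U_2/U_1\quad\text{has bounded degree.}$$

If $U_1\notin\mathbb C(x,U_2)$, some deck transformation fixes $U_2$ and inverts $U_1$. Then $U_1U_2$ has the same degree as $\psi$, so $U_1^2$ has bounded degree, which is false. Thus $U_1$ and $U_2$ are functions on the same double cover $Y$. The sheet interchange inverts $\psi$, so $P=J(\psi)$ is rational of bounded degree. Over $K$ we have $|U_1|=|U_2|=1$, whence $P(K)\subset[-1,1]$.

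**Step 2: $P$ is a polynomial.** The cover $Y$ is unramified over infinity and over each pole $c$ of $f$. Over $c$, each of $U_1,U_2$ has one pole and one zero, both of order $k_c$. Hence $D^2P$ is a polynomial of bounded degree. It is bounded on $K$, so its coefficients are bounded.

Let $c^+$ be the pole of $U_1$ over $c$. If $U_2$ vanished there, we would have $U_1\sim2f/E_{n_1}$ and $U_2^{-1}\sim2f/E_{n_2}$ at $c^+$. This would give
$$(D^2P)(c)=\frac{2\,(Df)(c)^2}{E_{n_1}E_{n_2}},$$
which is unbounded. So $U_2$ also has its pole at $c^+$. The poles of $U_1$ and $U_2$ over infinity lie at a common point $\infty^+$ as well, since otherwise $\deg\psi\ge n_1+n_2$. Therefore $P$ is a polynomial of degree $p=|n_2-n_1|$ with bounded coefficients.

We shall prove that both $n_1$ and $n_2$ are saturated, so we may assume $n_1<n_2$. Put $t=E_{n_2}/E_{n_1}\in(0,1)$. As $e_{n_2}-e_{n_1}$ is a polynomial, $U_1(t\psi-1)$ is regular at $c^+$. Thus
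$$t\psi=1+O((x-c)^{k_c})\quad\text{at }c^+ . \tag{3.2}$$
In particular $D$ divides $1-2tP+t^2$, and $P(c)=J(t)$.

The part of $Y$ where $|\psi|>1$ projects bijectively onto $\Omega'=\overline{\mathbb C}\setminus P^{-1}([-1,1])$, and we identify the two. It contains $\infty^+$ and, by (3.2), every $c^+$. Write $n_1=n_0+sp$ with $1\le n_0\le p$, and set
$$B=\psi^s/U_1,\qquad R=J(B),\qquad E=E_{n_1}t^{-s}.$$
On $\Omega'$ the function $B$ is holomorphic. Its zeros there are those of $D$ and a zero of order $n_0$ at infinity. The function $R$ is rational and maps $K$ into $[-1,1]$, and $DR$ is a polynomial of degree $n_0+k$. By (3.2), $f-ER$ is a polynomial.

We may assume that $p$ and $n_0$ are constant and that $P\to P_*$, $DR\to DR_*$ and $t\to t_*$. Here $t_*>0$, because $J(t)=P(c)$ is bounded.

**Step 3: $P_*^{-1}([-1,1])=K$.** For a nonconstant rational function $Z$ mapping $K$ into $[-1,1]$, let $v(Z)$ be the sum of the variations of $\arccos Z$ on the intervals of $K$. Then
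$$v(Z)=\int_0^\pi\#\{x\in K:Z(x)=\cos\vartheta\}\,d\vartheta\le\pi\deg Z. \tag{3.3}$$
If $Z=J(W)$ with $W$ meromorphic on $Y$, then $v(Z)$ is the length traced by $W$ on the unit circle along lifts of these intervals. This length is subadditive under products.

At most $\ell-1$ pairs of consecutive alternation points of $e_{n_1}$ straddle a gap. Since $U_1=\psi^sB^{-1}$, we obtain
$$\pi(n_1+2-\ell)\le v(e_{n_1}/E_{n_1})\le s\,v(P)+\pi(n_0+k).$$
Dividing by $s\to\infty$ gives $v(P)\to\pi p$. By (3.3), each $y\in[-1,1]$ is then a limit of values $y'$ for which $P-y'$ has all its $p$ zeros in $K$. In the limit,
$$P_*(x)-y=\lambda\prod_{i=1}^p(x-\xi_i),\qquad \xi_i\in K .$$
As $y$ is arbitrary, $P_*$ is nonconstant, so $\lambda\ne0$. Together with $P_*(K)\subset[-1,1]$, this proves that $\deg P_*=p$ and $P_*^{-1}([-1,1])=K$. It follows that $J(t_*)=P_*(c)\notin[-1,1]$, so $t_*<1$. Hence $P_*$ and $t_*$ satisfy (2.1).

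**Step 4: the limit of $B$.** By Step 3, each compact subset of $\Omega$ eventually lies in $\Omega'$. The inequalities $|B|^{\pm1}\le2|R|+1$ bound $B$ and $1/B$ locally, away from infinity and the zeros of $D$. The maximum principle bounds $B$ near these points too. So we may assume that $B\to B_*\not\equiv0$ locally uniformly in $\Omega$.

By Hurwitz's theorem, $B_*$ has the same zeros as $B$, with the same orders. Since $J(B_*)=R_*$ is real rational and maps $K$ into $[-1,1]$, the function $B_*$ is inner.

Finally, $E\cdot(DR)(c)=(Df)(c)$ and $(DR_*)(c)\ne0$. Hence $E\to E_*\in(0,\infty)$, and $f-E_*J(B_*)$ is a polynomial. By Lemma 2.6, every positive integer congruent to $n_0$ modulo $p$ is saturated. This includes $n_1$ and $n_2$, a contradiction. ∎

**Remark 3.3.** The degrees in (3.1) need not be close to each other. If $K$ is not a polynomial preimage of $[-1,1]$, then Theorems 2.7 and 3.2 exclude every relation (3.1) among sufficiently high degrees.

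## 4. Functions with a short recurrence

We can now state the main result.

**Theorem 4.1.** *For a non-polynomial $f\in C(K)$ the following are equivalent.*

*(a) The sequence $(q_m)$ has a stationary short recurrence.*

*(b) The function $f$ is rational and $(q_m)$ has a short recurrence.*

*(c) There are a real polynomial $P$ with $K=P^{-1}([-1,1])$, numbers $0<t<1$ and $E>0$, and an inner function $B$ such that $f-EJ(B)$ is a polynomial. The finite zeros of $B$ are obtained from the zeros of $Q=1-2tP+t^2$, listed with multiplicity, by deleting at most one from each gap.*

*In this case $Qf$ is a polynomial and, with $p=\deg P$,*
$$q_{m+p}=q_m+t^2(q_m-q_{m-p})+Q\,(f-q_m)\qquad\text{for all large }m. \tag{4.1}$$

*Proof.* (a)⇒(b). Let $\mathsf S$ be the shift in $m$. By the Cayley–Hamilton theorem, a nonzero $\varphi(\mathsf S)\in\mathbb R[x][\mathsf S]$ annihilates $(q_m)$ for large $m$. Write $\varphi(\mathsf S)=(\mathsf S-1)^\nu\varphi_1(\mathsf S)$, where $\varphi_1(1)$ is a nonzero polynomial in $x$.

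The sequence $\varphi_1(\mathsf S)q_m$ is polynomial in $m$ and converges on $K$ to $\varphi_1(1)f$. It is therefore constant in $m$, and $\varphi_1(1)f$ is a polynomial on $K$. Since $f$ is continuous and $K$ has no isolated points, $f$ is rational.

(b)⇒(c). Normalize $f(\infty)=0$, and call $n$ *attained* if $\deg q_n=n$. The error $e_m$ changes sign at least $m+1$ times on $\mathbb R$, each time at a zero or a pole. Hence $\deg q_m\ge m+1-2k$ for large $m$, and consecutive attained degrees have bounded differences.

Suppose that the attained degrees which are not saturated also form an infinite sequence with bounded differences. Lemma 2.2 gives a relation among any $N+1$ consecutive large members of this sequence. After we drop the zero coefficients, this contradicts Theorem 3.2.

In particular, at least two degrees are saturated, and Theorem 2.7 applies. By Lemma 2.5, the first attained degree after a saturated $n$ is $n+k+k'$. So $p\ge k+k'$. If this inequality were strict, every period would contain an attained degree that is not saturated, which we have just excluded. Thus $p=k+k'$, and $Q/D$ has degree $k'$.

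Since $Q>0$ on $K$, it has an even number of zeros in each gap. So $Q/D$ vanishes in each of the $k'$ gaps where $D$ has an odd number of zeros. This accounts for all zeros of $Q/D$. The inner function of any saturated degree therefore satisfies (c).

(c)⇒(a). By Lemma 2.3, $f$ is rational and $D$ divides $Q$. A gap contains an odd number of zeros of $D$ exactly when a zero was deleted from it, so $p=k+k'$. By Lemmas 2.5 and 2.6, the errors are eventually constant on blocks of $p$ consecutive indices, each starting at a saturated degree. Hence (2.2) holds for all large $m$. This is (4.1), which is a stationary short recurrence. ∎

On one interval the theorem is a converse to the result of Rivlin [11].

**Corollary 4.2.** *For $K=[-1,1]$, the conditions of Theorem 4.1 hold if and only if $f$ differs by a polynomial from*
$$\gamma\sum_{j=0}^\infty\tau^jT_{n+jp},\qquad \gamma\ne0,\quad 0<|\tau|<1,\quad n\ge0,\quad p\ge1,$$
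*with $\gamma$ and $\tau$ real. All finite poles of such a function are simple.*

*Proof.* Write $x=J(z)$ with $|z|>1$. An inner function is determined up to sign by its zeros, so $P=\pm T_p$. We absorb this sign into $\tau=\pm t$. There are no gaps, so the functions allowed in (c) are
$$B=\pm z^{-n}\frac{1-\tau z^p}{z^p-\tau},\qquad n\ge0,$$
and their finite zeros are simple. On $|z|=1$,
$$J(B)=\operatorname{Re}\frac1B=\pm\Big(-\tau T_n+(1-\tau^2)\sum_{j\ge0}\tau^jT_{n+(j+1)p}\Big).$$
Up to a polynomial and a nonzero factor, this is the stated series. ∎

### 4.1. An application to iterative methods

For $f=x^{-1}$, the set $K$ encloses the spectrum of a symmetric matrix $A$, and $q_m(A)\boldsymbol b$ approximates the solution of $A\boldsymbol u=\boldsymbol b$.

**Theorem 4.3.** *Let $0\notin K$. The best approximations to $x^{-1}$ on $K$ have a short recurrence if and only if $K$ is an interval or $K=[-b,-a]\cup[a,b]$ with $0<a<b$.*

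*Proof.* Suppose that there is a short recurrence. Here $k=1$ and $k'\le1$, so $p=k+k'\le2$. If $p=1$, then $K$ is an interval.

If $p=2$, the origin lies in a gap. As $K$ is the preimage of an interval under a quadratic, $K=[-b',-a']\cup[a,b]$ with $b-a=b'-a'$. Let $P=J(\Theta)$, and let $B$ belong to a saturated degree $n$. Then $B^2/\Theta^n$ is inner, and its only zero is a double zero at the origin. So $J(B^2/\Theta^n)$ is a quadratic polynomial in $1/x$. By Lemma 2.3, the images of the two intervals under $1/x$ also have equal lengths. This gives $ab=a'b'$, and hence $a=a'$ and $b=b'$.

Conversely, for $K=[a,b]$ with $a>0$, the recurrence of [6] is
$$q_{m+1}=q_m+\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^2(q_m-q_{m-1})+\frac{4}{(\sqrt a+\sqrt b)^2}(1-xq_m).$$
Negative intervals follow by symmetry. For $K=[-b,-a]\cup[a,b]$, take
$$P=\frac{a^2+b^2-2x^2}{b^2-a^2},\qquad t=\frac{b-a}{b+a},\qquad Q=\frac{4x^2}{(a+b)^2},\qquad E=\frac1a-\frac1b .$$
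The preimage of $[-E,E]$ under $1/x-x/(ab)$ is $K$. So (c) holds, with one of the two zeros of $Q$ deleted. ∎

In the symmetric case, (4.1) writes the polynomials of [9, 12] in the defect-correction form of [6]:
$$q_{m+2}=q_m+\Big(\frac{b-a}{b+a}\Big)^2(q_m-q_{m-2})+\frac{4x}{(a+b)^2}(1-xq_m).$$

## 5. Powers, the logarithm and the exponential

Theorem 4.1 excludes stationary recurrences for every non-rational function. For three standard families we now exclude variable coefficients as well.

**Theorem 5.1.** *Let $K$ be an interval. There is no short recurrence for $f=\exp(\beta x)$ with real $\beta\ne0$. If $K\subset(0,\infty)$, there is none for $f=\log x$ or for $f=x^\alpha$ with $\alpha\in\mathbb R\setminus\mathbb Z$.*

The powers $x^{-2},x^{-3},\dots$ have a multiple pole. Corollary 4.2, after an affine change of variable, and Theorem 4.3 therefore complete the picture for powers.

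**Corollary 5.2.** *Let $\alpha\in\mathbb R\setminus\{0,1,2,\dots\}$. On an interval with positive endpoints, the best approximations to $x^\alpha$ have a short recurrence if and only if $\alpha=-1$.*

To prove Theorem 5.1, assume that a short recurrence exists. Fix $L\ge1$, and put $r=N+1$ and $m_j=m+jL$ for $0\le j\le r$. Apply Lemma 2.2 to the differences $q_{m_j}-q_m=e_m-e_{m_j}$, $1\le j\le r$. We get real polynomials $a_j$ of bounded degree, depending on $m$ and not all zero, with
$$\sum_{j=0}^ra_je_{m_j}=0. \tag{5.1}$$
We show that equioscillation turns (5.1) into an approximate relation among the reciprocals $1/e_{m_j}$, and then that no such relation can hold.

### 5.1. A relation for the reciprocals

We use a scaled variable $x=\sigma w$, where $\sigma>0$ may depend on $m$. Fix a bounded Jordan domain $G$ and a compact real segment $I\subset G$. Put $c_j(w)=E_{m_j}^2a_j(\sigma w)$, and normalize (5.1) by
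$$\max_j\|c_j\|_I=1 .$$
The polynomials $c_j$ are then bounded on compact sets, uniformly in $m$.

**Lemma 5.3.** *Let $K\subset\sigma G$, and let $f$ be holomorphic near the closure of $\sigma G$ and real on $\sigma I$. Suppose that for large $m$ each $e_{m_j}$ has exactly $m_j+1$ zeros in $\sigma G$. Suppose also that, for a fixed $0<\rho<1$,*
$$E_{m_j}\le\rho^m|e_{m_j}(\sigma w)|\le\rho^{2m}|e_{m_j}(\sigma w')|,\qquad w\in I,\quad w'\in\partial G. \tag{5.2}$$
*Then*
$$\Big|\sum_j\frac{c_j(w)}{e_{m_j}(\sigma w)}\Big|\le C\rho^m\max_j\frac1{|e_{m_j}(\sigma w)|},\qquad w\in I.$$

*Proof.* Let $n=m_j$ and $-E_n<y<E_n$. By Rouché's theorem, $e_n-y$ has $n+1$ zeros in $\sigma G$. By alternation, all of them lie in $K$. Since $e_n$ is an open map, it omits the closed interval $[-E_n,E_n]$ on $\sigma G\setminus K$. We may therefore write $e_n=E_nJ(B_j)$ there, with $B_j$ holomorphic and $|B_j|<1$. Note that $|B_j|\le E_n/|e_n|$.

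Put $H=\sum_ja_jE_{m_j}B_j$. At $K$ we have $|B_j|\to1$, so $E_{m_j}\operatorname{Re}B_j\to e_{m_j}$. By (5.1), $\operatorname{Re}H\to0$ at $K$. The maximum principle gives
$$|\operatorname{Re}H|\le C\max_j\max_{w'\in\partial G}|e_{m_j}(\sigma w')|^{-1}\quad\text{in }\sigma G\setminus K.$$
On $\sigma I$ the function $H$ is real, and $B_j=\frac{E_{m_j}}{2e_{m_j}}(1+O(\rho^{2m}))$. The claim follows from (5.2). ∎

### 5.2. An obstruction

Let $(F_m)$ be a locally bounded sequence of holomorphic functions on a domain. We call it *negligible* if $\limsup\|F_m\|_S^{1/m}<1$ on some nondegenerate compact segment $S$. By the two-constants theorem [10], this inequality then holds on every compact subset.

Suppose that the domain contains an open circular sector with vertex $w_0$ and opening $\theta\pi$. Let $\Gamma$ be an open segment issuing from $w_0$ inside the sector, and let $\Gamma_\eta=\{w\in\Gamma:\eta\le|w-w_0|\le2\eta\}$. For a negligible sequence there is $\varepsilon>0$ such that
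$$\limsup_{m\to\infty}\frac1m\log\|F_m\|_{\Gamma_\eta}\le-\varepsilon\eta^{1/\theta}\qquad\text{for all small }\eta. \tag{5.3}$$
To see this, remove a closed disc from the sector, and apply the two-constants theorem on an exhaustion of what remains. The bound on each outer boundary contributes only $O(1/m)$. The harmonic measure of the removed circle is at least a constant times $|w-w_0|^{1/\theta}$ on $\Gamma$ near $w_0$, by Hopf's lemma after straightening the corner.

**Lemma 5.4.** *Let $W^+$ and $W^-$ be plane domains, each containing such a sector around the same segment $\Gamma$, and let $I\subset W^+$. Let $y_j^\pm$, $0\le j\le r$, be holomorphic functions on $W^\pm$ that depend on $m$. Suppose that, for large $m$:*

*(i) $y_j^\pm$ and $1/y_j^\pm$ are locally bounded, uniformly in $m$;*

*(ii) $|y_{j+1}^+|\le\frac12|y_j^+|$ on $I$ for $0\le j<r$;*

*(iii) on $\Gamma$, the difference $\kappa_m=y_j^+-y_j^-$ is independent of $j$, and $-\frac1m\log|\kappa_m|\to\chi$ locally uniformly, where $0<\chi(w)=o(|w-w_0|^{1/\theta})$ as $w\to w_0$.*

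*Then $\sum_jc_j/y_j^+$ is not negligible.*

*Proof.* Put $\Psi_s^\pm=\sum_jc_j(y_j^\pm)^{-s}$ for $s\ge1$. On each $\Gamma_\eta$, Taylor's formula gives
$$\Psi_s^-=\Psi_s^++s\kappa_m\Psi_{s+1}^++O(\kappa_m^2).$$
If $\Psi_s^+$ is negligible, then so is $\Psi_s^-$, and both satisfy (5.3). Solving for $\Psi_{s+1}^+$, we find
$$\limsup_{m\to\infty}\frac1m\log\|\Psi_{s+1}^+\|_{\Gamma_\eta}\le\max\Big\{-\varepsilon\eta^{1/\theta}+\max_{\Gamma_\eta}\chi,\ -\min_{\Gamma_\eta}\chi\Big\}.$$
For small $\eta$ the right side is negative. Thus, if $\Psi_1^+$ is negligible, so are $\Psi_2^+,\dots,\Psi_{r+1}^+$.

By (i) and (ii), the Vandermonde matrix $((y_j^+)^{-s})$, with $0\le j\le r$ and $1\le s\le r+1$, has a bounded inverse on $I$. Hence all $c_j$ would tend to zero uniformly on $I$, contrary to the normalization. ∎

*Proof of Theorem 5.1.* For each of the listed functions, the appendix verifies the hypotheses of both lemmas with $y_j^+(w)=e_{m_j}(\sigma w)/\Lambda_m(w)$, where $\Lambda_m$ does not depend on $j$. By Lemma 5.3 and (i), the sequence $\sum_jc_j/y_j^+$ is negligible. This contradicts Lemma 5.4. ∎

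## Appendix A. The error in the complex plane

By alternation, $e_n$ has $n+1$ distinct zeros $x_0,\dots,x_n$ in the interval $K$. Put $\omega_n(x)=\prod_i(x-x_i)$. For a contour enclosing $K$ and $x$, inside which $f$ is holomorphic, Hermite's formula reads
$$\frac{e_n(x)}{\omega_n(x)}=\frac1{2\pi i}\oint\frac{f(\zeta)\,d\zeta}{\omega_n(\zeta)(\zeta-x)}. \tag{A.1}$$
If $x$ lies outside the contour, the right side equals $-q_n(x)/\omega_n(x)$. We write $u\asymp v$ if $u/v$ lies between two positive constants.

### A.1. Powers and the logarithm

Let $K=[a,b]$ with $a>0$. For the logarithm, put $\alpha=0$. Continue $f$ from the positive axis to the sector
$$\mathcal S=\{-5\pi/8<\arg x<5\pi/4\}.$$
Let $s_n=\sum_i1/x_i\asymp n$. For large $n$ we may use the boundary of $\mathcal S\cap\{|\zeta|>1/s_n\}$ as the contour in (A.1). Substitute $\zeta=y/s_n$. Then
$$\frac{\omega_n(0)}{\omega_n(y/s_n)}=\prod_i\Big(1-\frac y{s_nx_i}\Big)^{-1}\to\exp y .$$
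Both rays lie in the left half-plane. On them the product is bounded by $(1+\varepsilon|y|/n)^{-n}$ for some $\varepsilon>0$, and this bound decreases with $n$. So dominated convergence applies.

Hankel's integral $\frac1{2\pi i}\int y^\alpha\exp(y)\,dy$ is the reciprocal of the gamma function at $-\alpha$, which is nonzero for $\alpha\notin\mathbb Z$. For the logarithm, the constant $\log s_n$ contributes nothing to (A.1), and Hankel's integral of $\log y$ equals $-1$. In both cases, locally uniformly in $\mathcal S$,
$$e_n(x)=\Lambda_n(x)\big(x^{-1}+o(1)\big),\qquad\Lambda_n=\gamma_n\omega_n,\qquad|\Lambda_n(0)|\asymp n^{-1-\alpha}, \tag{A.2}$$
with real $\gamma_n\ne0$.

By (A.2), $\|\Lambda_n\|_K\le CE_n$, and $\Lambda_n$ alternates in sign at $n+2$ points where its modulus is at least $E_n/C$. The theorem of de la Vallée Poussin gives
$$2|\gamma_n|\Big(\frac{b-a}4\Big)^{n+1}\ge E_n/C .$$
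Let $g$ be the Green function of $\Omega$ with pole at infinity. The function $\log(|\Lambda_n|/E_n)-(n+1)g$ is harmonic in $\Omega$. By the two estimates above, it is bounded above in $\Omega$ and bounded below at infinity, uniformly in $n$. By Harnack's inequality it is locally bounded. Comparing with the value at $0$, we get, locally uniformly in $\mathbb C\setminus K$,
$$|\Lambda_n(x)|\asymp E_n\exp(ng(x))\asymp n^{-1-\alpha}\exp\big(n(g(x)-g(0))\big). \tag{A.3}$$

Take $\sigma=1$. Let $G$ be the interior of a level curve of $g$ in the right half-plane, and let $I\subset G\cap(0,a)$. Then (A.2) gives the count of zeros in Lemma 5.3, and (A.2) and (A.3) give (5.2).

For Lemma 5.4, take $W^+=\mathcal S\cap\{|x|<a\}$, and let $W^-$ be its mirror image in the real axis. Set
$$y_j^+=e_{m_j}/\Lambda_m,\qquad y_j^-(x)=\overline{y_j^+(\bar x)},\qquad \Gamma=(-a/2,0),\qquad w_0=0,\qquad\theta=15/8.$$
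Condition (i) follows from (A.2) and (A.3). On $I$ we have $g<g(0)$. For large $m$,
$$|y_{j+1}^+/y_j^+|\le C\exp(L(g-g(0)))\quad\text{on }I,$$
with $C$ independent of $L$. A large $L$ therefore gives (ii).

On $\Gamma$, the product $\Lambda_m\kappa_m$ is the jump of $f$, which equals $2i|x|^\alpha\sin\pi\alpha$ for a power and $2\pi i$ for the logarithm. Hence $\chi(x)=g(x)-g(0)$. This is positive and $O(|x|)$, which proves (iii).

### A.2. The exponential

After a linear change of variable, $f=\exp x$. Take $\sigma=m$, and put
$$\chi(w)=1+\log|w|-\operatorname{Re}w=-\tfrac12\operatorname{Re}\big((w-1)^2\big)+O(|w-1|^3).$$
On the unit circle, $\chi>0$ except at $1$. Modify the circle within a small neighbourhood of $1$, preserving this property, to obtain Jordan curves $\mathcal C^+$ and $\mathcal C^-$. The first leaves $1$ along segments at the angles $\pm\pi/3$, and the second along segments at the angles $\pm2\pi/3$.

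Let $n=m_j$, and let $\xi_n\in K$ be the mean of the zeros of $\omega_n$. Locally uniformly for $w\ne0$,
$$\omega_n(mw)=(mw)^{n+1}\exp(-\xi_n/w+o(1)).$$
Apply Laplace's method at the saddle point $1$ to (A.1), with the contours $m\,\mathcal C^\pm$. Locally uniformly inside $\mathcal C^+$,
$$\frac{e_n(mw)}{\omega_n(mw)}=\frac{\exp(m+\xi_n)}{m^{n+1}\sqrt{2\pi m}}\Big(\frac1{1-w}+o(1)\Big). \tag{A.4}$$
Outside $\mathcal C^-$, the same formula holds with $-q_n$ in place of $e_n$.

Let $W^+$ be the interior of $\mathcal C^+$ with $0$ removed, and let $W^-$ be the exterior of $\mathcal C^-$. Set
$$\Lambda_m(w)=\frac{w^m\exp m}{\sqrt{2\pi m}},\qquad y_j^+=\frac{e_{m_j}(mw)}{\Lambda_m(w)},\qquad y_j^-=-\frac{q_{m_j}(mw)}{\Lambda_m(w)} .$$
Then, locally uniformly in $W^\pm$,
$$y_j^\pm(w)=w^{jL+1}\,\frac{\exp\big(\xi_{m_j}(1-1/w)\big)}{1-w}\,(1+o(1)). \tag{A.5}$$

Take $G=\{|w|<1/2\}$ and $I=[1/8,1/4]$. Formula (A.4) gives the count of zeros in Lemma 5.3. Formula (A.5) and the Taylor bound $E_n\le C^n/n!$ give (5.2). Formula (A.5) also gives (i) and, for large $L$, (ii).

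Finally, let $\Gamma$ be a short vertical segment issuing from $w_0=1$. Both $W^+$ and $W^-$ contain a sector of opening $4\pi/3$ around it. We have $\kappa_m=\exp(mw)/\Lambda_m(w)$, so $-\frac1m\log|\kappa_m|\to\chi$. Since $\chi(1+is)=\frac12\log(1+s^2)$ is positive and $o(s^{3/4})$, condition (iii) holds.
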